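\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newcommand{\QD}{\mathsf{Q}_{\mathsf{DC}}}
\newcommand{\QA}{\mathsf{Q}_{\mathsf{AD}}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\Ut}{\mathsf{U}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\LD}{\Lambda_{\mathsf{DC}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}

\title{Learning by Dithering: Polylogarithmic Regret Against Every Myopic Adversary in the Game of Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of coding, a data collector (DC) estimates a value from the reports of an honest node and a rational adversary, who wants the reports to be accepted and the estimate to be poor. When the adversary's utility is unknown, existing algorithms tune an acceptance threshold through repeated play. They assume that the DC's equilibrium payoff is a regular function of the threshold, which is an assumption about the unknown adversary, and their regret bounds are polynomial in the horizon $T$.

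In this paper, we require only that the adversary's utility be increasing. We first show that every policy that adapts only the acceptance rule then has linear worst-case regret. We next allow the DC to commit to dithering its estimate, that is, to adding noise to it. The added error is charged to the DC. Nevertheless, the tightest threshold with dither matches every looser threshold against every adversary, and the right amount of dither can be learned. With acceptance feedback, the minimax regret is $\widetilde\Theta(T^{2/3})$. Finally, we shape the dither so that the adversary's best response answers a question of the DC through the sign of the difference of the reports. For Lipschitz log-concave honest noise and any compact range of benchmark thresholds above $8/3$, this gives regret $O(\ln^2T)$ against every myopic adversary, from one bit per round.
\end{abstract}

\section{Introduction}

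An error-correcting code protects a computation only if enough of the workers are honest~\cite{GRS}. Open decentralized platforms cannot certify this. They do, however, pay workers only for accepted results, so an attacker has a reason to keep the system running.

The game of coding~\cite{GoC} builds on this incentive. In its basic form, a data collector (DC) receives two reports of an unknown value. One is honest and has error at most $\Delta$, and the other is adversarial. The DC commits to accepting when the reports differ by at most $\eta\Delta$. The adversary then chooses its noise, balancing the probability of acceptance against the error of the estimate. The framework has been extended to many nodes~\cite{Sybil}, vectors~\cite{Vector}, and input-dependent attacks~\cite{Dependent}.

These works assume that the DC knows the adversary's utility. The first work without this assumption~\cite{Unknown} finds a nearly optimal threshold when the DC's induced utility $\Ut(\eta)$ is piecewise Lipschitz. Our starting point is the work of Akbari Nodehi, Moradi, and Maddah-Ali~\cite{Source}, who charge the DC for every round. Using the zooming algorithm~\cite{KSU}, they obtain regret $\widetilde O(T^{(d_z+1)/(d_z+2)})$ when $\Ut$ is Lipschitz in a known metric and has zooming dimension $d_z\ge0$.

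The function $\Ut$, however, is generated by the adversary's best response. A DC that does not know the adversary cannot know how regular $\Ut$ is, and best responses can jump. This leaves open the question behind both papers: can a DC that knows only that the adversary is rational do as well as the best threshold, and at what cost?

We show that the answer depends on how the DC rewards the adversary for keeping the system live. A looser threshold lets the adversary cause more error, but the increase is largest for attacks that are rarely accepted. The DC can instead keep the threshold tight and add noise to its own output. This grants the same extra error at every acceptance probability, and so it favors liveness. The comparison needs nothing from the adversary's utility beyond monotonicity.

Our contributions are the following. First, we prove that no policy based on acceptance rules alone has sublinear worst-case regret, even if it sees the adversary's strategy. Second, we prove that dithering matches every threshold, and that slightly too much dither costs little, uniformly over adversaries. Third, as our main result, we give a policy with regret $O(\ln^2T)$ that observes only which report is larger. It replaces statistical estimation with exact comparisons, which the adversary answers in its own interest. Finally, we show that a DC that observes only acceptance has minimax regret $\widetilde\Theta(T^{2/3})$.

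Several of our tools have precedents. One-sided continuity of the leader's payoff yields the rate $T^{2/3}$ in posted pricing~\cite{KL} and for linear contracts~\cite{Zhu}. There it follows from utilities that are linear in money. Here the utility is arbitrary, and we derive it from a single-crossing property of the feasible sets, in the spirit of~\cite{MS}. Obtaining truthful answers from small incentives is the idea of proper scoring rules~\cite{Savage}, although our nodes send no message besides their reports. Our search routine is a one-sided version of Evtushenko's covering method~\cite{Evt}, and the testing step of our $T^{2/3}$ lower bound follows~\cite{Kleinberg}.

Section~\ref{sec:model} defines the game and Section~\ref{sec:prelim} describes its feasible outcomes. Section~\ref{sec:main} states the results, and Sections~\ref{sec:p1}--\ref{sec:p4} prove them. Section~\ref{sec:example} gives a numerical example.

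\section{Problem Formulation}
\label{sec:model}

Two nodes report an unknown real value $\mathbf u$. The honest node sends $\mathbf u+\bn_h$, where $\bn_h$ has a known symmetric density $f$ on $[-\Delta,\Delta]$. We rescale so that $\Delta=1$. The adversarial node sends $\mathbf u+\bn_a$, with $\bn_a$ independent of $(\mathbf u,\bn_h)$. Each node knows its own index, but the DC does not know which node is adversarial. Let $\mathbf y_1,\mathbf y_2$ be the reports and $\mathbf d\triangleq\mathbf y_1-\mathbf y_2$. Fix a range of thresholds $\LD=[\eta_{\min},\eta_{\max}]$ with $2<\eta_{\min}<\eta_{\max}$.

The DC commits to a \emph{decoder} $D=(a,s)$, which is a pair of bounded measurable functions.
\begin{itemize}
\item It accepts with probability $a(\mathbf d)$. We require $a=1$ on $[-2,2]$, so that two honest reports are always accepted, and $a=0$ outside $[-\eta_{\max},\eta_{\max}]$.
\item On acceptance it outputs $\hat{\mathbf u}=(\mathbf y_1+\mathbf y_2)/2\pm\sqrt{s(\mathbf d)}$, with an independent fair sign. We call $s\ge0$ the \emph{dither}.
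\end{itemize}
Let $D_{\eta,v}$ denote the decoder with $a=\mathbf 1_{[-\eta,\eta]}$ and $s\equiv v$. We refer to $D_{\eta,0}$ as threshold $\eta$.

Both players are evaluated on the error of the output $\hat{\mathbf u}$. For thresholds, this is the midpoint model of~\cite{Dependent}. The papers~\cite{Unknown,Source} use the minimum mean squared error for $\mathbf u$ uniform on $[-M,M]$, which gives the same trade-off curve as $M\to\infty$~\cite{GoC}. The ability to commit to $s\ne0$ is an addition to that model, and Theorem~\ref{thm:imp} explains why we make it.

Put $(\mathbf z,\bn)=(\bn_a,\bn_h)$ if the adversary is node 1, and $(\mathbf z,\bn)=(-\bn_a,-\bn_h)$ otherwise. Then $\bn$ has density $f$, $\mathbf d=\mathbf z-\bn$, and the midpoint has squared error $(\mathbf z+\bn)^2/4$. Define
\begin{align*}
k_D(z)\triangleq\E[a(z-\bn)],\qquad
w_D(z)\triangleq\E\big[a(z-\bn)\big(\tfrac14(z+\bn)^2+s(z-\bn)\big)\big].
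\end{align*}
A strategy of the adversary is a law $g$ for $\mathbf z$, with atoms allowed, whose probability of acceptance $\PA=\int k_D\,dg$ is positive. Its mean squared error given acceptance is $\MSE=\int w_D\,dg/\PA$. We call $(\MSE,\PA)$ its \emph{outcome}.

The DC's utility $\QD(\MSE,\PA)$ is non-increasing in the first argument and non-decreasing in the second. The adversary's utility $\QA(\MSE,\PA)$ is strictly increasing in both, and is unknown to the DC. As in~\cite{Source}, the adversary is myopic. It answers each $D$ with a fixed strategy $g_D$ that maximizes $\QA$ and is worst for the DC among the maximizers. An \emph{adversary} is any such $\QA$ for which these responses exist, together with a choice of them. We do not require $\QA$ to be continuous.

Let $\Ut(D)$ be the DC's utility under $g_D$. Write $\Ut(\eta)\triangleq\Ut(D_{\eta,0})$ and $\Ut^*\triangleq\sup_{\eta\in\LD}\Ut(\eta)$. A policy $\pi$ knows $T$ and chooses $D_t$ from past observations, possibly at random. All noise is drawn afresh in each round. With the benchmark of~\cite{Source}, the regret is
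\begin{align*}
\Reg_T(\pi)\triangleq\E\Big[\sum_{t=1}^T\big(\Ut^*-\Ut(D_t)\big)\Big].
\end{align*}

\section{Preliminaries}
\label{sec:prelim}

The functions $k_D,w_D$ are continuous and vanish for $|z|\ge\eta_{\max}+1$. Hence the pairs $(\int k_D\,dg,\int w_D\,dg)$, over all laws $g$, form a compact convex set. Its upper boundary $H_D$ is concave and continuous on $[0,1]$, with $H_D(0)=0$. The \emph{frontier} $c_D(\alpha)\triangleq H_D(\alpha)/\alpha$ is the largest $\MSE$ available at $\PA=\alpha$. It is bounded, continuous and non-increasing on $(0,1]$. Every best response lies on the frontier. Therefore, \emph{$\Ut(D)$ depends on $D$ only through $c_D$}.

We recall the frontier $c_\eta$ of a threshold $\eta\ge2$ from~\cite{GoC}. Define $x_q\in[-1,1]$ by $\Pr(\bn\ge x_q)=q$. The points $z=\pm(\eta+x_q)$ have $k=q$ and $w=h_\eta(q)$, where
\begin{align}
h_\eta(q)\triangleq\frac14\int_{x_q}^1(x+x_q+\eta)^2f(x)\,dx.
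\label{eq:h}
\end{align}
Points with $|z|<\eta-1$ have $k=1$ and $w=(z^2+\E\bn^2)/4<h_\eta(1)$. Thus $c_\eta(\alpha)=h_\eta^*(\alpha)/\alpha$, where the star denotes the least concave majorant on $[0,1]$. The ratio $h_\eta(q)/q$ is at most $(\eta+2)^2/4$ and tends to this value as $q\to0$. Extending $c_\eta$ to $0$ by continuity, we get
\begin{align}
c_\eta(0)=\tfrac14(\eta+2)^2,\qquad c_\eta(1)=\tfrac14\big((\eta-1)^2+\E\bn^2\big).
\label{eq:ends}
\end{align}
We write $\bar v\triangleq(\eta_{\max}+2)^2/4$.

\section{Main Results}
\label{sec:main}

Our assumptions concern only objects that the DC knows. A1 and A2 are in force throughout, while A3 is used only in Theorem~\ref{thm:log}. They are discussed in the Appendix.

\noindent\textbf{A1.} $0<f_{\min}\le f\le f_{\max}<\infty$ on $[-1,1]$.

\noindent\textbf{A2.} For some $\ell\ge1$, $|\QD(m,\alpha)-\QD(m',\alpha')|\le\ell(|m-m'|+|\alpha-\alpha'|)$ on $[0,\infty)\times[0,1]$.

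\noindent\textbf{A3.} The density $f$ is Lipschitz on $[-1,1]$, and $h_{\eta_0}$ is concave for some $\eta_0\in[2,\eta_{\min})$.

By Lemma~\ref{lem:lc}, A3 holds whenever $\eta_{\min}>8/3$ and $f$ is Lipschitz and log-concave on $[-1,1]$. This includes uniform and truncated Gaussian noise.

\begin{theorem}[Acceptance rules cannot learn]
\label{thm:imp}
Let $\pi$ use only decoders with $s\equiv0$. It may be told $\mathbf u$ and the adversary's strategy after each round. For every $T$ and every $0<\delta<\min\{1,\eta_{\max}-\eta_{\min}\}$, there is an adversary with continuous $\QA$ such that:
\begin{enumerate}
\item some threshold in $[\eta_{\min},\eta_{\min}+\delta]$ induces $\PA\ge1-\delta$;
\item with probability at least $1-\delta$, all $T$ decoders played by $\pi$ induce $\PA<\delta$.
\end{enumerate}
Consequently, the supremum of $\Reg_T(\pi)$ over adversaries is at least $T\big(\QD(c_{\eta_{\min}}(1),1)-\QD(0,0)\big)$.
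\end{theorem}

The regret is thus linear whenever the DC prefers full liveness at threshold $\eta_{\min}$ to a system that never accepts. Dithering supplies the regularity that thresholds lack.

\begin{theorem}[Dithering matches every threshold]
\label{thm:dom}
There is a constant $L_0$, depending only on $f_{\min},f_{\max},\ell,\eta_{\max}$, with the following property. For every adversary and every $\eta\in(2,\eta_{\max}]$, there is $v_\eta\in[(\eta-2)/2,\bar v)$ such that
\begin{align*}
\Ut(D_{2,v})\ge\Ut(\eta)-L_0\,(v/v_\eta-1)\qquad\text{for all }v>v_\eta.
\end{align*}
In particular, $\sup_v\Ut(D_{2,v})\ge\Ut^*$.
\end{theorem}

We now describe Algorithm~\ref{alg}. Section~\ref{sec:p3} constructs decoders $D^{v,r}$ with threshold $\eta_0$ and dither close to $v$, for $v\ge\underline v\triangleq(\eta_{\min}-\eta_0)/2$ and $r\in(0,1)$. Their frontier is $c+v$ for a known function $c$, so $r$ has no effect on either player's utility. However, the adversary can reach the part of the frontier with $\PA>r$ only by making $\mathbf y_1>\mathbf y_2$, and the part with $\PA<r$ only by making $\mathbf y_1<\mathbf y_2$. Bisection on $r$ therefore measures the DC's utility at dither level $v$. The algorithm repeatedly sweeps $v$ downward, and takes a long step whenever the measured utility is poor.

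\begin{algorithm}[t]
\caption{Dither-and-Compare (halted after $T$ rounds)}
\label{alg}
\begin{algorithmic}[1]
\Require Decoders $D^{v,r}$, function $c$, and constants $L,\ell'$ of Section~\ref{sec:p3}
\State $b\gets-\infty$, \quad $N\gets\lceil\log_2(\ell'T)\rceil$
\For{phases $i=1,\ldots,\lceil\log_2T\rceil$}
\State $v\gets\bar v$
\While{$v>\underline v$}
\State $(r_-,r_+)\gets(0,1)$
\For{$N$ rounds}
\State $r\gets(r_-+r_+)/2$; commit to $D^{v,r}$
\State Set $r_-\gets r$ if $\mathbf y_1>\mathbf y_2$, and $r_+\gets r$ otherwise
\EndFor
\State $\widehat W\gets\QD(c(r_-)+v,r_-)$
\State If $\widehat W>b$, set $(b,\hat v)\gets(\widehat W,v)$
\State $v\gets v-(b-\widehat W+2^{-i})/L$
\EndWhile
\EndFor
\State Commit to $D^{\hat v,1/2}$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Polylogarithmic regret]
\label{thm:log}
Under A1--A3, there is a constant $C$, depending only on $f,\ell,\eta_0,\eta_{\min},\eta_{\max}$, such that for every adversary and every $T\ge2$, Algorithm~\ref{alg} satisfies
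\begin{align*}
\sum_{t=1}^T\big(\Ut^*-\Ut(D_t)\big)\le C\ln^2T\qquad\text{almost surely.}
\end{align*}
\end{theorem}

For comparison, the bound of~\cite{Source} is never below order $\sqrt T$, and it covers only adversaries whose $\Ut$ is Lipschitz in a known metric. Both algorithms read one bit per round. The last theorem shows that it matters which bit is read.

\begin{theorem}[Acceptance feedback]
\label{thm:acc}
Consider policies that observe only whether each round was accepted.
\begin{enumerate}
\item[(a)] Let $\gamma=\ln(e+1/(\eta_{\min}-2))$. For $T\ge2$, some such policy, using only the decoders $D_{2,v}$, has $\Reg_T=O\big((\gamma\ln T)^{1/3}T^{2/3}\big)$ against every adversary. The implied constant depends only on $f_{\min},f_{\max},\ell,\eta_{\max}$.
\item[(b)] Let $f$ be uniform, $\QD(m,\alpha)=200\alpha-m$, and $[3,5]\subseteq\LD$. For every such policy, with arbitrary decoders, the supremum of $\Reg_T$ over adversaries is at least $T^{2/3}/80$.
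\end{enumerate}
\end{theorem}

\section{Proof of Theorem~\ref{thm:dom}}
\label{sec:p1}

We begin with Theorem~\ref{thm:dom}, since the other proofs use its lemmas. The main point is that a looser threshold has a steeper frontier. To carry this through the concave majorant, we use a variant of the order-preserving property of isotonic regression~\cite{RWD}.

\begin{lemma}
\label{lem:env}
Let $F,G$ be continuous on $[0,1]$ and vanish at $0$. If $(F(q)-G(q))/q$ is non-increasing on $(0,1]$, then so is $(F^*(q)-G^*(q))/q$.
\end{lemma}

\begin{proof}
Suppose not. Subtracting a multiple of $q$ from $F$ preserves the hypothesis and commutes with the majorant. We may therefore assume that $F^*(\alpha)<G^*(\alpha)$ and $F^*(\alpha')>G^*(\alpha')$ for some $0<\alpha<\alpha'$. Choose $y\in(\alpha,\alpha')$ with $F^*(y)=G^*(y)$.

If $F(y)\ge G(y)$, then $F\ge G$ on $[0,y]$. Consider the function equal to $\min\{F^*,G^*\}$ on $[0,y]$ and to $G^*$ on $[y,1]$. It majorizes $G$. It is concave, because each piece is concave and its left derivative at $y$ is at least that of $G^*$. Hence it majorizes $G^*$, which is false at $\alpha$.

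If $F(y)<G(y)$, then $F\le G$ on $[y,1]$. In the same way, the function equal to $F^*$ on $[0,y]$ and to $\min\{F^*,G^*\}$ on $[y,1]$ is a concave majorant of $F$. This gives a contradiction at $\alpha'$.
\end{proof}

\begin{lemma}[Single crossing]
\label{lem:slope}
Let $\mu\triangleq1/(2f_{\max})$ and $\nu_\eta\triangleq(\eta+2)/f_{\min}$. Let $2\le\eta_0\le\eta$ and $\phi=c_\eta-c_{\eta_0}$. For $0\le\alpha<\alpha'\le1$,
\begin{align}
\mu(\alpha'-\alpha)&\le c_\eta(\alpha)-c_\eta(\alpha')\le\nu_\eta(\alpha'-\alpha),\label{eq:slope}\\
\phi(\alpha)-\phi(\alpha')&\ge\frac{\mu(\eta-\eta_0)}{\eta_0+2}(\alpha'-\alpha).\label{eq:cross}
\end{align}
Moreover, on $[0,1]$,
\begin{align}
\tfrac12(\eta-\eta_0)\le\phi\le\tfrac14(\eta-\eta_0)(\eta+\eta_0+4).\label{eq:range}
\end{align}
\end{lemma}

\begin{proof}
Let $\omega$ be uniform on $[0,1]$ and put $A_q=x_{q\omega}+x_q\in[-2,2]$. The variable $x_{q\omega}$ has the law of $\bn$ given $\bn\ge x_q$. Thus $h_\eta(q)/q=\frac14\E(A_q+\eta)^2$ by \eqref{eq:h}, and $\E A_q\ge-1$ because $\E\bn=0$. For $q<q'$, with $S=A_q+A_{q'}$,
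\begin{align}
\frac{h_\eta(q)}q-\frac{h_\eta(q')}{q'}=\frac14\E\big[(A_q-A_{q'})(S+2\eta)\big].
\label{eq:dec}
\end{align}
By A1, $(q'-q)/f_{\max}\le A_q-A_{q'}\le2(q'-q)/f_{\min}$. Also, $0\le S+2\eta\le2\eta+4$ and $\E[S+2\eta]\ge2$. So \eqref{eq:dec} lies between $\mu(q'-q)$ and $\nu_\eta(q'-q)$. Lemma~\ref{lem:env}, applied to the pairs $(h_\eta,-\mu q^2)$ and $(-\nu_\eta q^2,h_\eta)$, gives \eqref{eq:slope}.

Let $\kappa=(\eta+2)/(\eta_0+2)$. Since $S\le4$, we have $S+2\eta\ge\kappa(S+2\eta_0)$. By \eqref{eq:dec}, Lemma~\ref{lem:env} applies to $(h_\eta,\kappa h_{\eta_0})$, so $c_\eta-\kappa c_{\eta_0}$ is non-increasing. Adding $(\kappa-1)c_{\eta_0}$ and using \eqref{eq:slope} gives \eqref{eq:cross}. Finally, $\phi(1)\le\phi\le\phi(0)$ and \eqref{eq:ends} give \eqref{eq:range}.
\end{proof}

The next lemma turns this geometry into a statement about every adversary.

\begin{lemma}
\label{lem:rp}
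Let $c$ be $\nu$-Lipschitz and non-increasing. Suppose that $\phi=c_\eta-c$ satisfies $\phi(\alpha)-\phi(\alpha')\ge\rho(\alpha'-\alpha)$ for all $\alpha<\alpha'$, where $\rho>0$. Let $\alpha^*$ be the acceptance probability induced by threshold $\eta$, and put $v_\eta=\phi(\alpha^*)$. If $D$ has frontier $c+v$ with $v>v_\eta$, then
\begin{align*}
\Ut(D)\ge\Ut(\eta)-\ell\Big(1+\frac{1+\nu}\rho\Big)(v-v_\eta).
\end{align*}
\end{lemma}

\begin{proof}
Let $\alpha$ be the acceptance probability induced by $D$. Optimality under $D$, strict monotonicity, and optimality under threshold $\eta$ give, in this order,
\begin{align*}
\QA(c(\alpha)+v,\alpha)\ge\QA(c(\alpha^*)+v,\alpha^*)>\QA(c_\eta(\alpha^*),\alpha^*)\ge\QA(c_\eta(\alpha),\alpha).
\end{align*}
Hence $c(\alpha)+v>c_\eta(\alpha)$, that is, $\phi(\alpha)-\phi(\alpha^*)<v-v_\eta$. It follows that $\alpha\ge\alpha^*-(v-v_\eta)/\rho$. Consequently $c(\alpha)+v\le c_\eta(\alpha^*)+(1+\nu/\rho)(v-v_\eta)$. The monotonicity of $\QD$ and A2 finish the proof.
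\end{proof}

Apply Lemma~\ref{lem:rp} to $D_{2,v}$, with $c=c_2$, $\nu=\nu_2$ and $\rho=\mu(\eta-2)/4$. By \eqref{eq:range}, $(\eta-2)/2\le v_\eta<\bar v$ and $v_\eta/\rho\le(\eta+6)/\mu$. This proves Theorem~\ref{thm:dom} with $L_0=\ell\big(\bar v+(1+\nu_2)(\eta_{\max}+6)/\mu\big)$.

\section{Proof of Theorem~\ref{thm:log}}
\label{sec:p3}

We first construct the decoders, and then analyze the search.

\begin{lemma}[Comparison decoders]
\label{lem:cmp}
Under A3, there is $\varepsilon_0>0$, depending only on $f$ and $\underline v$, such that the following holds for $0<\varepsilon\le\varepsilon_0$. For all $v\ge\underline v$ and $r\in(0,1)$, there is a decoder $D^{v,r}$ with frontier $c+v$, where
\begin{align*}
c(\alpha)\triangleq c_{\eta_0}(\alpha)+\varepsilon(1-\alpha).
\end{align*}
Under any best response to $D^{v,r}$, almost surely, $\mathbf d>0$ implies $\PA\ge r$ and $\mathbf d\le0$ implies $\PA\le r$.
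\end{lemma}

\begin{proof}
Define the two bonus functions
\begin{align*}
p_+(q)=q(1-q)-q\max\{r-q,0\},\qquad p_-(q)=q(1-q)-\max\{q-r,0\}.
\end{align*}
They are $2$-Lipschitz, vanish at $0$, and are at most $q(1-q)$. For $q>0$, equality holds for $p_+$ exactly when $q\ge r$, and for $p_-$ exactly when $q\le r$.

\emph{Realizing the bonuses.} For $t\in[0,2]$, let $q(t)=\Pr(\bn\ge1-t)$. Consider the Volterra equations
\begin{align*}
f(1)\psi_\pm(t)-\int_0^tf'(1-t+x)\psi_\pm(x)\,dx=\frac{d}{dt}p_\pm(q(t)).
\end{align*}
After division by $f(1)$, the $j$th power of the integral operator has norm at most $(2\|f'\|_\infty/f(1))^j/j!$ on $L^\infty[0,2]$. The Neumann series therefore gives solutions with
\begin{align*}
|\psi_\pm|\le C_1\triangleq\frac{2f_{\max}}{f(1)}\exp\big(2\|f'\|_\infty/f(1)\big).
\end{align*}
Integrating the equations and using Fubini's theorem yields
\begin{align}
\int_0^t\psi_\pm(x)f(1-t+x)\,dx=p_\pm(q(t)).
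\label{eq:volt}
\end{align}
Set $\psi(\pm(\eta_0-x))=\psi_\pm(x)$ for $x\in[0,2)$, and $\psi=0$ elsewhere. The two pieces are disjoint because $\eta_0\ge2$. Let $V_f$ be the total variation of $f$ on $\mathbb R$, and put $\varepsilon_0=\min\{\underline v/C_1,1/(8C_1V_f)\}$. Define $D^{v,r}$ by $a=\mathbf 1_{[-\eta_0,\eta_0]}$ and $s=v+\varepsilon\psi\ge0$.

\emph{The frontier.} Let $H(q)=h_{\eta_0}(q)+vq+\varepsilon q(1-q)$. By A3, $H$ is strictly concave and $H(q)=q(c(q)+v)$. We compare $w(z)$ with $H(k(z))$. For $|z|\ge\eta_0+1$, both vanish. For $z=\pm(\eta_0+1-t)$ with $t\in(0,2]$, we have $k(z)=q=q(t)$, and \eqref{eq:volt} gives
\begin{align*}
w(z)=h_{\eta_0}(q)+vq+\varepsilon p_\pm(q)\le H(q).
\end{align*}
For $|z|<\eta_0-1$, we have $k(z)=1$ and $w(z)=(z^2+\E\bn^2)/4+v+\varepsilon\E\psi(z-\bn)$. The function $z\mapsto\E\psi(z-\bn)$ is $C_1V_f$-Lipschitz, and it equals $p_\pm(1)\le0$ at $\pm(\eta_0-1)$. Since $\eta_0-1+|z|\ge1$,
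\begin{align*}
H(1)-w(z)\ge(\eta_0-1-|z|)\big(\tfrac14-\varepsilon C_1V_f\big)>0.
\end{align*}
Thus $w\le H\circ k$ everywhere. Where $k(z)>0$, equality holds exactly when
\begin{align}
z\ge\eta_0-1\text{ and }k(z)\ge r,\qquad\text{or}\qquad z\le-(\eta_0-1)\text{ and }k(z)\le r.
\label{eq:contact}
\end{align}
Every value of $k$ in $(0,1]$ occurs at such a point. By Jensen's inequality, the frontier is $c+v$.

\emph{The sign.} A best response $g$ with $\PA=\alpha$ satisfies
\begin{align*}
H(\alpha)=\int w\,dg\le\int H\circ k\,dg\le H(\alpha).
\end{align*}
Both inequalities are equalities. By strict concavity, $g$-almost every $z$ has $k(z)=\alpha$ and satisfies \eqref{eq:contact}. For these points $|z|\ge1$, while $|\bn|<1$ almost surely. Hence $\mathbf d=\mathbf z-\bn$ has the sign of $\mathbf z$, which proves the claim.
\end{proof}

Fix the constants
\begin{align*}
\rho=\frac{\mu(\eta_{\min}-\eta_0)}{2(\eta_0+2)},\quad\varepsilon=\min\{\varepsilon_0,\rho\},\quad\nu=\nu_{\eta_0}+\varepsilon,\quad\ell'=\ell(1+\nu),\quad L=\ell+\frac{\ell'}\rho.
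\end{align*}
The frontier does not depend on $r$, so neither does $W(v)\triangleq\Ut(D^{v,r})$. For $\eta\in\LD$, \eqref{eq:cross} shows that $c_\eta-c$ decreases at rate at least $2\rho-\varepsilon\ge\rho$. Its value at $1$ is at least $\underline v$, and its value at $0$ is below $\bar v$. Lemma~\ref{lem:rp} therefore gives $v_\eta\in[\underline v,\bar v)$ with
\begin{align}
W(v)\ge\Ut(\eta)-L(v-v_\eta)\qquad\text{for all }v>v_\eta.
\label{eq:one}
\end{align}

\begin{lemma}
\label{lem:phase}
Almost surely, every completed bisection satisfies $W(v)-1/T\le\widehat W\le W(v)$, and $b\ge\Ut^*-2^{-i}-1/T$ at the end of every phase $i$.
\end{lemma}

\begin{proof}
The function $F_v(\alpha)=\QD(c(\alpha)+v,\alpha)$ is non-decreasing and $\ell'$-Lipschitz. In each round of the bisection, $W(v)=F_v(\PA)$. By Lemma~\ref{lem:cmp}, the invariant $F_v(r_-)\le W(v)\le F_v(r_+)$ is preserved. This holds even if ties make $\PA$ depend on $r$. At the end, $r_+-r_-\le1/(\ell'T)$, which proves the first claim.

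Fix $\eta\in\LD$. Phase $i$ starts above $v_\eta$ and ends at or below it. Let $v$ be its last point above $v_\eta$. The step taken from $v$ is at least $v-v_\eta$, so \eqref{eq:one} gives
\begin{align*}
\widehat W+1/T\ge W(v)\ge\Ut(\eta)-(b-\widehat W+2^{-i}).
\end{align*}
Hence $b\ge\Ut(\eta)-2^{-i}-1/T$. Since $b$ never decreases, taking the supremum over $\eta$ proves the second claim.
\end{proof}

We now sum the regret. Let $B$ be the oscillation of $\QD$ on $[0,2\bar v+\varepsilon]\times[0,1]$, a set that contains all outcomes involved. Phase 1 has at most $2L\bar v+1$ bisections, and each costs at most $NB$.

In a phase $i\ge2$, Lemma~\ref{lem:phase} and $1/T\le2\cdot2^{-i}$ give $b\ge\Ut^*-4\cdot2^{-i}$. After the update of $b$ we have $b\ge\widehat W$. Thus every round of the bisection at $v$ has regret
\begin{align*}
\Ut^*-W(v)\le(\Ut^*-b)+(b-\widehat W)\le4(b-\widehat W+2^{-i}).
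\end{align*}
The right side is $4L$ times the step taken from $v$. The steps of one phase add up to at most $\bar v+(B+1)/L$. So the phase costs at most $4N(L\bar v+B+1)$, however many rounds it lasts.

A bisection interrupted by the horizon costs at most $NB$. If all phases finish, then $W(\hat v)\ge b\ge\Ut^*-2/T$, and the remaining rounds cost at most $2$. The total is at most
\begin{align*}
NB(2L\bar v+2)+4N(L\bar v+B+1)\lceil\log_2T\rceil+2=O(\ln^2T).
\end{align*}
This proves Theorem~\ref{thm:log}.

\section{Proof of Theorem~\ref{thm:imp}}
\label{sec:p2}

Let $\mathcal A$ be the set of acceptance rules, identified with the decoders $(a,0)$. It is compact and metrizable in the weak-$*$ topology of $L^\infty[-\eta_{\max},\eta_{\max}]$. We have
\begin{align*}
k_a(z)=\int a(x)f(z-x)\,dx,\qquad w_a(z)=\frac14\int a(x)(2z-x)^2f(z-x)\,dx.
\end{align*}
Both kernels depend continuously on $z$ in $L^1$, so $k_a(z)$ and $w_a(z)$ are jointly continuous in $(a,z)$. Let $\bar\eta(a)\ge2$ be the essential supremum of $|x|$ over $\{x:a(x)>0\}$.

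\begin{lemma}
\label{lem:edge}
For $a\in\mathcal A$ and $\bar\eta=\bar\eta(a)$, we have $c_a\le c_{\bar\eta}$. Moreover, there are points $z$ with $k_a(z)>0$ whose outcomes tend to $(c_{\bar\eta}(0),0)$.
\end{lemma}

\begin{proof}
If $|z|\le1$, then $k_a(z)=1$ and $w_a(z)\le h_{\bar\eta}(1)$. Let $z>1$ and $q=k_a(z)>0$; the case $z<-1$ is symmetric. Acceptance requires $\bn\ge z-\bar\eta$, so $z\le\bar\eta+x_q$. Since $(z+x)^2$ increases in $x\in[-1,1]$, its integral over an event of probability $q$ is largest on $\{\bn\ge x_q\}$. Hence $w_a(z)\le h_{\bar\eta}(q)$, and Jensen's inequality gives $c_a\le c_{\bar\eta}$.

Suppose that the essential supremum is reached on the positive side; the other case is symmetric. Let $z\uparrow\bar\eta+1$. Then $k_a(z)>0$ by A1, and acceptance forces $\mathbf d\in[z-1,\bar\eta]$. So $k_a(z)\to0$, and $z+\bn=2z-\mathbf d\to\bar\eta+2$ on acceptance.
\end{proof}

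\emph{An adversary that defeats every rule.} Let $K=\lceil T/\delta\rceil$, $\theta=\delta/K$, and $\varepsilon=\delta\theta/(6\bar v)$. On $[0,\infty)\times[0,1]$, define
\begin{align*}
\lambda(m,\alpha)=\min\{\eta\ge2:c_\eta(\alpha)\ge m\},\qquad Q(m,\alpha)=\lambda(m,\alpha)+\varepsilon(m+\mu\alpha/2).
\end{align*}
By Lemma~\ref{lem:slope}, $\lambda$ is continuous and non-decreasing in both arguments. So $Q$ is continuous and strictly increasing.

Let $\Psi(a)$ be the maximum of $Q$ over the outcomes of rule $a$ with $\PA\ge\delta$. We may restrict to laws on $[-\eta_{\max}-1,\eta_{\max}+1]$, which form a compact set. Hence $\Psi$ is upper semicontinuous. Lemma~\ref{lem:edge} and \eqref{eq:slope} give
\begin{align*}
\Psi(a)\le\bar\eta+\varepsilon\big(c_{\bar\eta}(0)-\mu\delta/2\big)<Q(c_{\bar\eta}(0),0).
\end{align*}
By the second part of Lemma~\ref{lem:edge}, some $z$ with $k_a(z)>0$ has an outcome with $Q>\Psi(a)$. The same $z$ works on a neighborhood of $a$, with acceptance probability bounded away from zero. By compactness, there is $\alpha_0\in(0,1)$ such that every rule $a$ has an outcome with $\PA\ge\alpha_0$ and $Q>\Psi(a)$. Put
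\begin{align*}
Q_0(m,\alpha)=Q(m,\alpha)+\ln\min\{1,\alpha/\alpha_0\}.
\end{align*}
This utility is continuous and strictly increasing, and it tends to $-\infty$ as $\alpha\to0$. So the required responses exist for every decoder. Every best response to every $a\in\mathcal A$ has $\PA<\delta$. Let $V(a)$ denote its value under $Q_0$.

\emph{Hiding one good threshold.} For $i=1,\ldots,K$, let $\eta_i=\eta_{\min}+i\theta$ and $J_i=(\eta_i-\theta/3,\eta_i+2\theta/3)$. These intervals are disjoint. Let $\chi_i:\mathbb R\to[0,1]$ be $(3/\theta)$-Lipschitz, equal to $1$ on $[\eta_i,\eta_i+\theta/3]$, and zero outside $J_i$. Define
\begin{align*}
G_i(x,\alpha)=x+\tfrac\theta6\,\alpha\,\chi_i(x),\qquad Q_i(m,\alpha)=G_i(Q_0(m,\alpha),\alpha).
\end{align*}
The map $G_i$ is strictly increasing in $x$ and non-decreasing in $\alpha$. Hence $Q_i$ is also continuous and strictly increasing, and tends to $-\infty$ as $\alpha\to0$.

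On the frontier of threshold $\eta_i$, we have $Q_0\le\eta_i+\varepsilon\bar v=\eta_i+\delta\theta/6$, and $Q_0\ge\eta_i$ at $\alpha=1$. Thus $Q_i\ge\eta_i+\theta/6$ at $\alpha=1$, while $Q_i<\eta_i+\theta/6$ for $\alpha<1-\delta$. This proves claim 1 for every $Q_i$.

Suppose that $V(a)\notin J_i$. Then $G_i(V(a),\alpha)=V(a)$, and $G_i(x,\alpha)<V(a)$ for all $x<V(a)$. So $Q_i$ and $Q_0$ have the same best responses to $a$, and we let the two adversaries choose the same one.

Now run $\pi$ against $Q_0$. The values $V(a_1),\ldots,V(a_T)$ meet at most $T$ of the intervals. Hence some $J_i$ is met with probability at most $T/K\le\delta$. Under common randomness, the runs against $Q_0$ and $Q_i$ coincide unless $J_i$ is met. This proves claim 2. For this adversary,
\begin{align*}
\Reg_T(\pi)/T\ge\QD\big(c_{\eta_{\min}+\delta}(1-\delta),1-\delta\big)-(1-\delta)\QD(0,\delta)-\delta\,\QD(0,1).
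\end{align*}
Letting $\delta\to0$ completes the proof of Theorem~\ref{thm:imp}.

\section{Proof of Theorem~\ref{thm:acc}}
\label{sec:p4}

\subsection{Upper Bound}

Let $\varepsilon=(\gamma\ln T/T)^{1/3}$. If $\varepsilon>1$, playing $D_{2,0}$ throughout suffices. Otherwise, let $v_j=(1+\varepsilon)^j(\eta_{\min}-2)/2$ for $j=1,\ldots,K$, where $K$ is the first index with $v_K\ge\bar v$. Then $K=O(\gamma/\varepsilon)$ and $v_K\le2\bar v$. For each $\eta\in\LD$, some $v_j$ lies in $(v_\eta,(1+\varepsilon)v_\eta]$. By Theorem~\ref{thm:dom}, the best of the decoders $D_{2,v_j}$ has utility at least $\Ut^*-L_0\varepsilon$.

We run the upper confidence bound rule~\cite{UCB} on these decoders, converting acceptance rates into utilities as in~\cite{Unknown,Source}. Decoder $j$ has utility $F_j(\alpha_j)$, where $\alpha_j$ is its acceptance probability and $F_j(\alpha)=\QD(c_2(\alpha)+v_j,\alpha)$. This function is non-decreasing and $\ell(1+\nu_2)$-Lipschitz. Play each decoder once, and afterwards maximize
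\begin{align*}
F_j\big(\min\{1,\widehat\alpha_j+\sqrt{2\ln T/N_j}\}\big),
\end{align*}
where $\widehat\alpha_j$ is the acceptance frequency in the $N_j$ earlier plays of $j$.

By Hoeffding's inequality, with probability at least $1-2/T^2$, all the estimates satisfy $|\widehat\alpha_j-\alpha_j|\le\sqrt{2\ln T/N_j}$. On this event, a later play of $j$ loses at most $2\ell(1+\nu_2)\sqrt{2\ln T/N_j}$ against the best of the $K$ decoders. Summing with the Cauchy--Schwarz inequality gives
\begin{align*}
\Reg_T=O\big(\varepsilon T+\min\{K,T\}+\sqrt{KT\ln T}\big)=O(\varepsilon T).
\end{align*}
This proves (a).

\subsection{Lower Bound}

By Lemma~\ref{lem:edge}, every rule in $\mathcal A$ has a point $z$ with positive acceptance probability and $\MSE>7/2$. Compactness, used as in Section~\ref{sec:p2}, makes this probability at least some $\beta>0$ for all rules. Dither only increases the error. Hence
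\begin{align}
c_D(\beta)\ge7/2\qquad\text{for every decoder }D.
\label{eq:beta}
\end{align}

Let $K=\lceil4T^{1/3}\rceil$ and $\varepsilon=1/(800K)$. Divide $J=[0.995,0.9975]$ into open intervals $I_1,\ldots,I_K$ of length $2\varepsilon$. Define $\tau_i(\alpha)=100\operatorname{dist}(\alpha,I_i^c)$ for $i\ge1$, and $\tau_0=0$. Let
\begin{align*}
\Gamma_i(\alpha)=200\alpha-197-\tau_i(\alpha),\qquad\alpha_i(D)=\max\{\alpha\le1:c_D(\alpha)\ge\Gamma_i(\alpha)\}.
\end{align*}
Each $\Gamma_i$ has slope at least $100$, maps $J$ onto $[2,5/2]$, and has $\Gamma_i(1)=3$. The function $c_D-\Gamma_i$ is strictly decreasing, and it agrees with $c_D-\Gamma_0$ outside $I_i$. Therefore $\alpha_i(D)=\alpha_0(D)$ unless both lie in $I_i$.

\emph{The adversaries.} For small $\xi>0$, consider the strictly increasing utility
\begin{align*}
Q_{i,\xi}(m,\alpha)=\min\{m,\Gamma_i(\alpha)\}+\xi\Big(\alpha+\frac m{1+m}\Big).
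\end{align*}
Write $\alpha_i=\alpha_i(D)$. On the frontier of $D$, the first term has maximum $\Gamma_i(\alpha_i)\ge0$ and tends to $-197$ as $\alpha\to0$. So the required responses exist, and each best response $(m,\alpha)$ satisfies
\begin{align}
m\ge\Gamma_i(\alpha_i)-2\xi,\qquad\alpha\ge\alpha_i-\xi/50.
\label{eq:corner}
\end{align}
Suppose that $\alpha>\alpha_i$. Then $c_D(\alpha_i)=\Gamma_i(\alpha_i)\le3$, and $\beta<\alpha_i$ by \eqref{eq:beta}. The concave function $H_D(x)-c_D(\alpha_i)x$ is at least $\beta/2$ at $\beta$ and is zero at $\alpha_i$. Hence $m\le c_D(\alpha_i)-\beta(\alpha-\alpha_i)/2$. With \eqref{eq:corner}, this gives $\alpha\le\alpha_i+4\xi/\beta$. Thus, uniformly in $D$,
\begin{align}
\PA=\alpha_i(D)+O(\xi),\qquad\Ut(D)\le197+\tau_i(\alpha_i(D))+O(\xi).
\label{eq:ideal}
\end{align}

By \eqref{eq:ends} and \eqref{eq:slope}, $c_3<2$ and $c_5>5/2$ on $J$. So for some $\eta\in[3,5]$, the frontier $c_\eta$ meets $\Gamma_i$ at the center of $I_i$. Since $c_\eta$ is Lipschitz, $\Ut^*\ge197+100\varepsilon-O(\xi)$ for each $i\ge1$.

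\emph{Testing.} Let $P_i$ be the law of the policy's run when decoder $D$ returns a Bernoulli bit of mean $\alpha_i(D)$. By \eqref{eq:ideal}, the law of the run against $Q_{i,\xi}$ tends to $P_i$ in total variation as $\xi\to0$. Let $N_i$ count the rounds with $\alpha_0(D_t)\in I_i$. The supremum of the regret is then at least $100\varepsilon(T-\E_{P_i}N_i)$.

Choose $i\ge1$ with $\E_{P_0}N_i\le T/K$. Two Bernoulli laws with means $p,p'\in I_i$ have relative entropy at most $(p-p')^2/(p'(1-p'))\le2000\varepsilon^2$. By the chain rule,
\begin{align*}
\mathrm{KL}(P_0\|P_i)\le2000\varepsilon^2T/K=T/(320K^3)\le1/8.
\end{align*}
Pinsker's inequality gives $\E_{P_i}N_i\le T/K+T/4\le T/2$. So the supremum of the regret is at least $50\varepsilon T=T/(16K)\ge T^{2/3}/80$. This proves (b).

\section{Numerical Example}
\label{sec:example}

Dithering can be much better than the benchmark. Consider the instance of~\cite{Source}, with uniform noise, $\QA=\ln\MSE+0.2\ln\PA$, and $\QD=200\,\PA-\MSE$. The best threshold in $[2,30]$ is reported there as $\eta\approx12.72$, with utility about $44.8$.

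For uniform noise, $h_2(q)=4q-6q^2+\frac73q^3$. This is majorized by the concave function $4q-\frac{11}3q^2$. Take threshold $2$ and dither $v=18$. For $\alpha<1$,
\begin{align*}
c_2(\alpha)+18\le\tfrac{55}3\Big(1+\frac{1-\alpha}5\Big)<\tfrac{55}3\,\alpha^{-1/5},
\end{align*}
while $c_2(1)+18=55/3$. The adversary maximizes $\MSE\cdot\PA^{1/5}$, so it chooses $\PA=1$. The system is fully live, and the DC's utility is $200-55/3\approx181.7$.

\appendices
\section{Discussion of Assumptions}

\subsection{Log-Concave Noise}

\begin{lemma}
\label{lem:lc}
If $f$ satisfies A1 and is Lipschitz and log-concave on $[-1,1]$, then $h_\eta$ is concave for every $\eta\ge8/3$.
\end{lemma}

\begin{proof}
Write $t=x_q$, $R=q/f(t)$, and $\bar x=\E[\bn\mid\bn\ge t]\in[0,1]$. Since $dq/dt=-f(t)$, differentiating \eqref{eq:h} gives
\begin{align*}
h_\eta'(q)=P(t)\triangleq\tfrac14(2t+\eta)^2-\tfrac12R\,(t+\eta+\bar x).
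\end{align*}
The function $P$ is Lipschitz, and it suffices to show that it is non-decreasing. Using $R'=-1-Rf'/f$ and $R\bar x'=\bar x-t$, we find, almost everywhere,
\begin{align*}
2P'(t)=6t+3\eta-R+R\,\frac{f'(t)}{f(t)}\,(t+\eta+\bar x).
\end{align*}
By symmetry and log-concavity, $f$ is unimodal with $f(0)\ge1/2$.

Let $t<0$. Then $f'(t)/f(t)\ge\ln(f(0)/f(t))\ge\max\{0,\ln(R/2)\}$. Since $t+\eta+\bar x\ge1$ and $R\ln(R/2)\ge R-2$, we get $2P'\ge3\eta-8\ge0$.

Let $t>0$. Then $R\le1-t$. Integrating $f(x)\le f(t)\exp((x-t)f'(t)/f(t))$ over $x\ge t$ gives $Rf'(t)/f(t)\ge-1$. Hence $2P'\ge6t+2\eta-2>0$.
\end{proof}

For uniform noise, $2P'=7t+3\eta-1$, so the constant $8/3$ in Lemma~\ref{lem:lc} cannot be lowered.

\subsection{Scope}

We take $\eta_{\min}>2$, whereas~\cite{Source} allows $\eta_{\min}=2$. In Theorem~\ref{thm:acc}(a), the gap $\eta_{\min}-2$ may be any inverse polynomial in $T$, and the regret is still $O((T\ln T)^{2/3})$. Threshold $2$ itself can be included as one more decoder.

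Among our upper bounds, only Theorem~\ref{thm:log} uses the fact that a node knows its index, since the other decoders are even functions of $\mathbf d$. Like those of~\cite{Unknown,Source}, all our guarantees rely on exact myopic best responses, and they do not cover an adversary that plans across rounds. We do not know whether A3 can be removed from Theorem~\ref{thm:log}, or whether $\ln^2T$ is the optimal order.

\end{document}
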